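# When can Gaussian factors be told apart from a copula factor?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Verhoijsen and Krupskiy write $d$ normal scores as the sum of $p$ Gaussian factors and residuals that follow a homogeneous one-factor copula. We ask whether the law of the data determines this decomposition when the linking copula is unknown and the loadings are unrestricted. Among complete linking copulas, which include the Clayton, Gumbel, Frank and Joe families, it does whenever $d\ge4$, $p\le d-1$ and the link is not Gaussian. The loadings are then determined up to rotation, and the link up to relabelling of its factor. Neither the Gaussian exception nor the bound on $p$ can be removed. Among non-Gaussian stochastically increasing links, an infinite sequence of variables with finitely many Gaussian factors still identifies the model, but no finite number of variables is enough in general. For every $d\ge4$, we construct non-Gaussian, totally positive links such that a model without Gaussian factors has exactly the same law as a model with one Gaussian factor whose loadings all equal $1/2$.

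**Keywords:** factor copulas, identifiability, completeness, exchangeability, total positivity

**MSC 2020:** Primary 62H05, 62H25, secondary 60G09, 62E10

## 1 Introduction

Gaussian factor models explain the correlations among many variables by a few latent ones. Factor copulas [10] keep this idea and add asymmetric dependence, and in high dimensions their latent variables can be replaced by proxies [6]. Verhoijsen and Krupskiy [16] combine the two. Their observed normal scores are a linear function of $p$ Gaussian factors plus residuals, and each residual is tied to one further factor by the same bivariate linking copula.

The model thus has two sources of dependence, and its interpretation requires that they can be told apart. In [16], the loadings are estimated from the correlation matrix. Consistency is proved assuming that this matrix identifies them, and the factors are recovered for $p\le3$ under a linear independence condition on the loadings. Both requirements fail when the variables form sectors with equal loadings, as in Example 2.1 of that article. The margins give no help, because the factors, the residuals and the observations are all standard normal. We therefore ask whether the full joint law separates the two sources, without a parametric form for the link.

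Earlier identification results do not decide this question. Factor analysis based on covariances uses rank conditions that require $d\ge2p+1$ [1], or gives generic uniqueness below the Ledermann bound, which is about $d-\sqrt{2d}$ [2]. Non-normality has long been known to identify errors-in-variables models [13,14] and linear mixtures of independent sources [9]. In the latter, Gaussian noise with arbitrary covariance can be allowed if the sources are assumed to have no Gaussian component [7]. Here the residuals are dependent and individually normal, and the absence of a hidden Gaussian component has to be proved.

The closest work concerns conditionally independent variables observed without correlated noise. Under completeness conditions, three such variables identify a latent structure [8]. Newman [12], extending the finite mixture results of [15], shows that four coordinates determine a complete mixture among all exchangeable sequences, and two suffice for Gaussian sequences [17]. For binary responses, identification generally fails with finitely many variables and is restored in the limit [4,5]. In that setting the observed law has only finitely many degrees of freedom, which is not so for continuous variables.

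The contribution of this article has two parts. First, for complete non-Gaussian links and $d\ge4$, we identify the loadings, the number of factors and the link for every $p\le d-1$. No rank or genericity condition is needed, although the correlation matrix alone then leaves the residual correlation completely undetermined. Second, we determine what happens when completeness is replaced by the usual assumption that the link is stochastically increasing. A non-Gaussian model with finitely many Gaussian factors is then identified by an infinite sequence of variables, but identification can fail in any given finite dimension, even for totally positive links. The same construction shows that the ordinary one-factor copula with a totally positive link is not identifiable in any fixed dimension.

Section 2 sets out the model and an estimator. Section 3 states the results, and Section 4 discusses what remains open.

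## 2 Model outline and inference

### 2.1 Model outline

The model of [16] is

$$X=\Lambda Z+\Gamma^{1/2}\epsilon,\qquad \Gamma=\operatorname{diag}(\gamma_1^2,\dots,\gamma_d^2),\qquad \gamma_j=\Big(1-\sum_{k}\lambda_{jk}^2\Big)^{1/2}>0, \tag{2.1}$$

where $Z$ is a standard normal vector independent of $\epsilon$. Given $V\sim U(0,1)$, the residuals $\epsilon_j$ are i.i.d. with cdf $C(\Phi(x)\mid V)$. Here $C$ is a bivariate copula, called the *link*, $C(u\mid v)=\partial C(u,v)/\partial v$, and $\Phi$ and $\phi$ are the standard normal cdf and density.

The loadings enter the law of $X$ only through $\Omega=\Lambda\Lambda^T$, which determines them up to rotation. We write $(\Omega,C)$ for a model and set $p=\operatorname{rank}\Omega$, allowing $p=0$.

Let $\mu$ be the conditional law of $\epsilon_j$ given $V$. This *directing measure* is a random probability measure with $\mathbb E\mu=N(0,1)$, and every such random measure comes from a link. Relabelling $V$ does not change the model, so we call two links *equivalent* if their directing measures have the same law. By de Finetti's theorem, this means that their residuals have the same law in every dimension.

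Put $\eta=\mathbb E[\epsilon_1\epsilon_2]\in[0,1]$. A link is *Gaussian* if it is equivalent to a Gaussian copula, that is, if $\mu$ has the law of $N(\sqrt\eta\,W,1-\eta)$ with $W\sim N(0,1)$. This includes independence.

With $\gamma=(\gamma_1,\dots,\gamma_d)^T$, the correlation matrix of $X$ is

$$\Sigma=\Omega+(1-\eta)\Gamma+\eta\gamma\gamma^T. \tag{2.2}$$

**Example 2.1.** Suppose that $0<\eta<1$ and that $\gamma$ lies in the column space of $\Lambda$. This holds if the variables form sectors, each with its own factor and a common nonzero loading. For small $|s|$, the parameters

$$\Omega_s=\Omega+s\gamma\gamma^T,\qquad \eta_s=\frac{\eta-s}{1-s}$$

have the same number of factors, give $\Gamma_s=(1-s)\Gamma$, and leave (2.2) unchanged. Any criterion based on correlations is therefore constant along a curve, however large $d$ and the sample are.

### 2.2 Inference

The example suggests fitting the whole copula. Suppose that we observe $n$ i.i.d. vectors with unknown continuous margins and the copula of $X$. Let $\{C_\theta\}$ be a family of links indexed by a compact metric space. Fix $\delta>0$, and let $\Omega$ range over the singular positive semidefinite matrices with diagonal entries at most $1-\delta$.

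Define $(\hat\Omega_n,\hat\theta_n)$ as a minimiser of the supremum distance between the empirical copula and the copula of the model $(\Omega,C_\theta)$. The number of factors need not be specified.

## 3 Theoretical results

Proposition 3.3 is proved in Appendix A, and all other results in Appendix B.

**Condition 3.1.** (Completeness) If $g(\mu)$ is integrable and the signed measure $\mathbb E[g(\mu)\,\mu]$ is zero, then $g(\mu)=0$ almost surely.

A link satisfying this condition is called *complete*. It suffices that $g=0$ is the only $g\in L^1(0,1)$ with $\int_0^1g(v)C(u\mid v)\,dv=0$ for all $u$. This is the type of injectivity assumption used in [8].

**Theorem 3.2.** (Identification for complete links) *Let $d\ge4$. Let $(\Omega,C)$ and $(\Omega',C')$ be models with complete links and at most $d-1$ Gaussian factors each, and suppose that $C$ is not Gaussian. If the two models give the same law of $X$, then $\Omega=\Omega'$ and $C$ is equivalent to $C'$.*

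The proof has two main steps. Higher cumulants, together with exchangeability, determine $\gamma$ up to a common multiple. The two residual vectors can then differ only by independent Gaussian noise and by a common Gaussian shift. We show that a complete non-Gaussian link cannot contain such a shift.

**Proposition 3.3.** (Standard links)

*(i) Let $C$ be Archimedean with generator $\psi(x)=\mathbb Ee^{-Bx}$, where $B>0$ and the support of $B$ contains all large integers. Then $C$ and its reflections are complete and not Gaussian. This covers the Clayton ($\theta>0$), Gumbel ($\theta>1$), Joe ($\theta>1$) and Frank ($\theta\neq0$) copulas.*

*(ii) Student $t$ links with correlation $0<|\rho|<1$ are not Gaussian, and Theorem 3.2 remains true if either link, or both, is of this form.*

The next result shows that the Gaussian exception and the bound on $p$ are both needed.

**Proposition 3.4.** (Sharpness)

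*(i) For every positive definite correlation matrix $\Sigma$ and every $\eta\in[0,1)$, there is a model with $p\le d-1$, a Gaussian link and residual correlation $\eta$, for which $X\sim N(0,\Sigma)$.*

*(ii) Every model with $p=d$ and a complete non-Gaussian link has the same law as a model with $p\le d-1$ and a complete non-Gaussian link.*

Thus, for complete non-Gaussian links and $d\geq4$, the bound $p\le d-1$ is only a normalisation. It selects exactly one representation of each law.

**Corollary 3.5.** (Consistency) *Let $d\ge4$. Suppose that the links $C_\theta$ in Section 2.2 are complete, non-Gaussian and pairwise inequivalent, and that $C_\theta(u\mid v)$ is continuous in $\theta$ for all $u,v$. If the true parameter belongs to the parameter set, then $(\hat\Omega_n,\hat\theta_n)$ converges to it almost surely.*

We now drop completeness. A link is *stochastically increasing* (SI) if $C(u\mid v)$ is nonincreasing in $v$. A stronger property is that its density $c$ is *totally positive* (TP2), meaning that $c(u,v)c(u',v')\ge c(u,v')c(u',v)$ whenever $u<u'$ and $v<v'$.

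**Theorem 3.6.** (Identification from infinitely many variables) *Consider two models (2.1) for an infinite sequence $X_1,X_2,\dots$, each with finitely many Gaussian factors. Suppose that both links are SI and that $C$ is not Gaussian. If the two sequences have the same law, then $\Omega=\Omega'$ and $C=C'$.*

The infinite sequence cannot be replaced by any finite part of it.

**Theorem 3.7.** (No finite dimension suffices) *For every $d\ge4$ there are non-Gaussian links $C,C',C''$, with positive, continuous TP2 densities on $(0,1)^2$, such that the following hold in dimension $d$.*

*(i) For every $\Omega$, the models $(\Omega,C)$ and $(\Omega+\tfrac14\gamma\gamma^T,\,C')$ give the same law of $X$.*

*(ii) The links $C$ and $C''$ are not equivalent, but generate the same $d$-dimensional one-factor copula.*

Taking $\Omega=0$ in (i), a Gaussian factor that explains a quarter of the variance of every variable cannot be detected from any number of observations. Part (ii) shows that the rigidity theorem of [12] does not extend to totally positive mixtures, even if four coordinates are replaced by any larger fixed number.

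## 4 Discussion

For complete non-Gaussian links, the decomposition in [16] is a property of the distribution as soon as $d\ge4$ and $p\le d-1$. The ambiguity in Example 2.1 then comes from using only correlations. For links that are merely monotone, high dimensionality matters for identification itself, and not only for the accuracy of the proxies.

We have not settled Theorem 3.2 for $d=2$ or $d=3$. The proofs use that all residuals share one link, so they do not cover heterogeneous links. Corollary 3.5 gives no rate of convergence, and we make no claim that its estimator is fast to compute. Finally, the links in Theorem 3.7 oscillate at all scales, and we do not know whether examples with real-analytic densities exist.

# Appendix

The following terms apply to any random probability measure $\mu$ with an almost surely finite mean $M$. Its *shape* $S$ is $\mu$ translated to have mean zero. We write $\mu(f)=\int f\,d\mu$, and say that $\mu$ is

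- *$L^2$-complete* if Condition 3.1 holds for square-integrable $g(\mu)$. Equivalently, the variables $\mu(f)$, with $f$ bounded and Borel, are dense in the space $L^2(\mu)$ of square-integrable functions of $\mu$;
- *ordered* if two independent copies are almost surely comparable in the usual stochastic order, as is the case for an SI link;
- *determined by its shape* if, on some event of probability one, equal shapes imply equal means.

Convolution with a normal law is injective on finite signed measures and preserves the stochastic order. Hence these three properties, and completeness, are preserved when $\mu$ is rescaled or convolved with a fixed normal law. The same injectivity shows that Gaussian links are complete.

## A Validity of Condition 3.1

**Proof of Proposition 3.3.** (i) With $u=\psi(x)$ and $v=\psi(y)$, we have $C(u\mid v)=\psi'(x+y)/\psi'(y)$. For $g\in L^1(0,1)$, let $\tilde g(r)=\int_0^\infty g(\psi(y))e^{-ry}\,dy$. Since $\mathbb E[B\int_0^\infty|g(\psi(y))|e^{-By}dy]=\|g\|_1$, Fubini's theorem gives

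$$\int_0^1g(v)C(u\mid v)\,dv=\mathbb E[Be^{-Bx}\tilde g(B)].$$

If this vanishes for all $x>0$, then $\tilde g(B)=0$ almost surely. The transform $\tilde g$ converges absolutely and is continuous on some half-line, so it vanishes at all large integers. The substitution $t=e^{-y}$ and the Weierstrass approximation theorem give $g=0$.

As $u\to1$, we have $1-C(u\mid v)\sim x\,\psi''(y)/|\psi'(y)|$. The upper tails of any two conditional laws therefore have a ratio with a positive finite limit. This is impossible for normal laws with equal variances and different means. So $C$ could be Gaussian only if it were the independence copula, which is excluded because $B$ is not constant.

Reflections preserve both conclusions. For the four families, $B$ has a gamma, positive stable, Sibuya and logarithmic law, respectively. A Frank copula with $\theta<0$ is a reflection of one with $\theta>0$.

(ii) Replacing $V$ by $1-V$ if necessary, let $\rho>0$. Write the bivariate $t$ vector with $\nu$ degrees of freedom as $(T_1,T_2)=(W_1,W_2)/\sqrt B$, where $(W_1,W_2)$ is normal with correlation $\rho$ and independent of $B$. If $g(T_2)$ is square-integrable and $\mathbb E[g(T_2)\mid T_1]=0$, then Mehler's formula gives

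$$0=\mathbb E[g(T_1)g(T_2)]=\mathbb E\sum_{n\ge0}\rho^n g_n(B)^2,$$

where the $g_n(B)$ are the orthonormal Hermite coefficients of $g(\cdot/\sqrt B)$. Thus $g=0$, and $\mu$ is $L^2$-complete.

Given $T_2$, the variable $T_1$ has a shifted and scaled $t_{\nu+1}$ law. Hence $C(u\mid v)\sim b(v)u^{1+1/\nu}$ as $u\to0$, with $0<b(v)<\infty$. As in (i), the link is not Gaussian. If two conditional laws differ by a translation $h$, then $\Phi(x+h)/\Phi(x)$ has a positive finite limit as $x\to-\infty$, which forces $h=0$. So $\mu$ is determined by its shape.

The proof of Theorem 3.2 uses completeness only through Lemmas B.1 and B.2, and these two properties suffice for those lemmas. □

## B Proofs

Part (i) of the first lemma is Theorem 1.9 of Newman [12], and part (ii) is a version of the operator argument in [8]. We include the short proof, which follows [12].

**Lemma B.1.** *Let $\mu$ be $L^2$-complete, and let $\mu'$ be a random probability measure. They have the same law if either*

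*(i) $\mathbb E\mu^{\otimes4}=\mathbb E\mu'^{\otimes4}$, or*

*(ii) $\mathbb E\mu^{\otimes3}=\mathbb E\mu'^{\otimes3}$ and $\mu'$ is $L^2$-complete.*

**Proof.** By equality of second moments, $\mu(f)\mapsto\mu'(f)$ extends to an isometry $I:L^2(\mu)\to L^2(\mu')$ with $I1=1$. By equality of third moments, $I(\mu(h)\mu(f))$ is the orthogonal projection of $\mu'(h)\mu'(f)$ onto the range of $I$. In case (i) these two vectors have equal norms, and in case (ii) $I$ is onto. In both cases they coincide.

By density, $I(\mu(h)g)=\mu'(h)Ig$ for all $g\in L^2(\mu)$. Induction gives $I(\prod_i\mu(h_i))=\prod_i\mu'(h_i)$. Taking inner products with $1$ shows that all mixed moments agree, and these determine the law. □

The second lemma rules out a hidden Gaussian factor. Below, $W$ is always a standard normal variable independent of everything else, and $\delta_x$ is the point mass at $x$.

**Lemma B.2.** *Let $\mathbb E\mu$ be a normal law, and let $\mu$ be complete, ordered, or determined by its shape. Suppose that $\mu$ has the law of $\mu'*\delta_{\sigma W}$ for some random probability measure $\mu'$ and some $\sigma>0$. Then $\mu=N(M,s^2)$ with $M$ normal and $s\geq0$ constant.*

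**Proof.** We may assume that $\mu=\mu'*\delta_{\sigma W}$. Then $\mu'$ has the same shape $S$ as $\mu$, and $M=M'+\sigma W$. Given $S$, the mean $M$ therefore has the everywhere positive density

$$\pi(m\mid S)=\mathbb E[\sigma^{-1}\phi((m-M')/\sigma)\mid S].$$

This is impossible if $\mu$ is determined by its shape. In the other two cases we show that $S$ is not random.

Suppose that $\mu$ is complete and that $0<\Pr(S\in\mathcal A)<1$ for a Borel set $\mathcal A$. Define the finite measures $\zeta_1=\mathbb E[S\,1_{S\in\mathcal A}]$ and $\zeta_2=\mathbb E[S\,1_{S\notin\mathcal A}]$, and put

$$g(\mu)=\frac{(\phi*\zeta_2)(M)\,1_{S\in\mathcal A}-(\phi*\zeta_1)(M)\,1_{S\notin\mathcal A}}{\pi(M\mid S)}.$$

This variable is never zero, and $\mathbb E|g(\mu)|=2\zeta_1(\mathbb R)\zeta_2(\mathbb R)<\infty$. However, $\mathbb E[g(\mu)\mu]$ has density $\phi*\zeta_2*\zeta_1-\phi*\zeta_1*\zeta_2=0$, contradicting completeness.

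Suppose that $\mu$ is ordered, and take independent copies $\mu_1,\mu_2$. Let $\operatorname{dist}$ be the $L^1$ distance between cdfs. Comparability gives $\operatorname{dist}(\mu_1,\mu_2)=|M_1-M_2|$, so

$$\operatorname{dist}(S_1,S_2)\le2|M_1-M_2|\quad\text{almost surely}.$$

Given $(S_1,S_2)$, the difference $M_1-M_2$ has a positive density, so it is arbitrarily small with positive probability. Hence $S_1=S_2$ almost surely.

In both cases, the normal law $\mathbb E\mu$ is the convolution of the law of $M$ with the fixed law $S$. By Cramér's theorem [3], both convolution factors are normal, possibly degenerate. □

The third lemma removes the loadings. We write $a_\pm=\max(\pm a,0)$.

**Lemma B.3.** *Suppose that two models give the same law of $X$ in dimension $d$, and that $(\epsilon_1,\dots,\epsilon_{d-1})$ is not a Gaussian vector in the first. Then $\gamma'=c\gamma$ for some $c>0$. With $a=c^2(1-\eta')-(1-\eta)$ and $b=c^2\eta'-\eta$,*

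$$\Omega-\Omega'=a\Gamma+b\gamma\gamma^T. \tag{B.1}$$

*Moreover, let $\tilde\mu=\mu*N(0,a_+)$, and let $\tilde\mu'$ be $\mu'$ rescaled by $c$ and convolved with $N(0,a_-)$. Then*

$$\mathbb E\big(\tilde\mu*\delta_{\sqrt{b_+}W}\big)^{\otimes d}=\mathbb E\big(\tilde\mu'*\delta_{\sqrt{b_-}W}\big)^{\otimes d}. \tag{B.2}$$

**Proof.** Let $\chi_k$ and $\chi'_k$ be the joint cumulants of $\epsilon$ and $\epsilon'$ with multi-index $k$. They are symmetric in $k$. Gaussian factors do not affect cumulants of order $|k|\ge3$, so for these

$$\chi_k=\chi'_k\prod_j(\gamma'_j/\gamma_j)^{k_j}.$$

The margins are normal, so $\epsilon$ has a finite moment generating function. By assumption, therefore, $\chi_k\ne0$ for some $k$ with $|k|\ge3$ and a zero entry. Given $i\ne j$, permute $k$ so that $k_i>0=k_j$, and compare the identity above with the one obtained by exchanging $k_i$ and $k_j$. This gives $\gamma'_i/\gamma_i=\gamma'_j/\gamma_j$.

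Equation (B.1) now follows from (2.2). Comparing the two expressions for the characteristic function of $\Gamma^{-1/2}X$ gives

$$\mathbb Ee^{it\cdot\epsilon}\,\exp\Big\{-\tfrac a2|t|^2-\tfrac b2\Big(\sum_jt_j\Big)^2\Big\}=\mathbb Ee^{ict\cdot\epsilon'}.$$

Moving the negative parts of $a$ and $b$ to the right side yields (B.2). □

**Proof of Theorem 3.2.** If $(\epsilon_1,\epsilon_2,\epsilon_3)$ were Gaussian, Lemma B.1(ii) would make $C$ equivalent to a Gaussian link. So Lemma B.3 applies.

At least one of $b_+$ and $b_-$ is zero. One of the two random measures in (B.2) is therefore $\tilde\mu$ or $\tilde\mu'$ itself, which is complete and has a normal expectation. Since $d\geq4$, Lemma B.1(i) shows that the two random measures have the same law.

If $b\ne0$, Lemma B.2 shows that both sides of (B.2) are Gaussian laws. Dividing characteristic functions then makes $\epsilon$ Gaussian, a contradiction. Hence $b=0$ and $\Omega-\Omega'=a\Gamma$.

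If $a>0$, then $\Omega$ is positive definite, and if $a<0$, then $\Omega'$ is. Both are singular, so $a=0$ and $\Omega=\Omega'$. Thus $\gamma=\gamma'$ and $c=1$, and $\mu=\tilde\mu$ has the same law as $\mu'=\tilde\mu'$. □

**Proof of Proposition 3.4.** (i) Let $H$ be the equicorrelation matrix with off-diagonal entry $\eta$. Let $t>0$ be the smallest eigenvalue of $H^{-1/2}\Sigma H^{-1/2}$. Then $\Omega=\Sigma-tH$ is positive semidefinite and singular, $\gamma_j^2=t$ for all $j$, and (2.2) holds.

(ii) Let $a>0$ be the smallest eigenvalue of $\Gamma^{-1/2}\Omega\Gamma^{-1/2}$. Take $\Omega'=\Omega-a\Gamma$ and $\epsilon_j'=(\epsilon_j+\sqrt a\,W_j)/\sqrt{1+a}$, with independent standard normal $W_j$. Then $\Omega'$ is singular, $\Gamma'=(1+a)\Gamma$, and the law of $X$ is unchanged. The new link is complete. It is not Gaussian, since otherwise dividing characteristic functions would make the original residuals Gaussian. □

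**Proof of Corollary 3.5.** By dominated convergence, the characteristic function of $X$ is continuous in $(\Omega,\theta)$. Pointwise convergence of copulas is uniform, so the copula of $X$ is continuous in $(\Omega,\theta)$ for the supremum distance. This map is injective by Theorem 3.2 and has a compact domain, so its inverse is continuous. The empirical copula converges uniformly almost surely, and by the triangle inequality so does the fitted copula. □

**Proof of Theorem 3.6.** Some finite part of the sequence $\epsilon$ is not Gaussian, so Lemma B.3 applies for all large $d$. The constants $c=\gamma_1'/\gamma_1$, $a$ and $b$ do not depend on $d$. Hence the two random measures in (B.2) have the same law.

Both $\tilde\mu$ and $\tilde\mu'$ are ordered, so Lemma B.2 gives $b=0$ as before. The rank of $\Omega-\Omega'=a\Gamma$ is bounded in $d$, so $a=0$. Thus $\Omega=\Omega'$ and the links are equivalent. For each $u$, the nonincreasing functions $C(u\mid\cdot)$ and $C'(u\mid\cdot)$ have the same distribution under Lebesgue measure. They therefore agree almost everywhere, and $C=C'$. □

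**Proof of Theorem 3.7.** We start with a mixture in which the location is Gaussian and a random perturbation of the shape is independent of it. The perturbation is driven by infinitely many random angles. We replace these angles, one pair at a time, by rapidly oscillating functions of the location. Each replacement causes a very small error, which is absorbed by reweighting the next pair. The idea of correcting errors by successively faster oscillations goes back to Nash [11].

Put $A=3d^2$. Let $N_1$ be an integer, and define

$$N_{n+1}=N_n^{4A},\qquad a_n=N_n^{-4A},\qquad K_n=N_n^2,\qquad \omega_n=N_n^{A+1}.$$

All estimates below hold once $N_1$ is large enough in terms of $d$. We omit the index $n$ when it is fixed.

*Step 1: a random periodic multiplier.* Let $D=d(2K+1)^d+1$, and for $|k|\le K$ put

$$m_k=D^d+\sum_{i=1}^d(k+K+1)^iD^{i-1}.$$

Then $0<m_k<2D^d\le N^A$. These integers have the following property:

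$$\text{if }\ \sum_{j=1}^dm_{k_j}=\sum_{j=1}^r\pm m_{k'_j}\ \text{ with } r\le d,\ \text{ then } r=d,\text{ all signs are }+,\text{ and }k'\text{ is a permutation of }k. \tag{B.3}$$

Indeed, adding at most $d$ of them in base $D$ produces no carries. A sum of at most $d-1$ of them is thus less than $dD^d$, which forces $r=d$ and positive signs. The digits then give the first $d$ power sums of the numbers $k_j+K+1$, and these determine the multiset.

Let $\tau=(\tau_n)_{n\ge1}$, with $\tau_n=(\alpha_n,\beta_n)$, consist of independent uniform angles, and write $d\tau$ for its law. Define

$$h_n(\tau_n,y)=a_n\sum_{|k|\le K_n}e^{-|k|/N_n}\cos\big(m_{n,k}\alpha_n+k(y+\beta_n)\big),$$

$$G(\tau,y)=\prod_{n\ge1}\big(1+h_n(\tau_n,y)\big),\qquad J(v,\tau)=\int\phi(y-v)G(\tau,y)\,dy.$$

The product converges uniformly and is close to $1$. The $h_n$ are independent with mean zero, so $\int G\,d\tau=\int J\,d\tau=1$.

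*Step 2: the target laws.* For $\kappa\in\{1,2\}$, let $\phi_\kappa$ be the $N(0,1/\kappa)$ density. Draw $(v,\tau)$ from $\phi_\kappa(v)J(v,\tau)\,dv\,d\tau$. Then draw $d$ conditionally independent variables with density $\phi(y-v)G(\tau,y)/J(v,\tau)$, and let $\Pi_\kappa$ be their joint law. Since $\int G\,d\tau=1$, its margins are $N(0,1+1/\kappa)$.

Adding $v$ to every $\beta_n$ preserves $d\tau$, and turns $G(\tau,v+\cdot)$ and $J(v,\tau)$ into their values for $v=0$. Hence the drawn vector minus $v\mathbf 1$ is independent of $v$, and its law does not depend on $\kappa$. It follows that

$$\Pi_1\ \text{is the convolution of }\Pi_2\text{ with the law of }\ 2^{-1/2}W\mathbf 1. \tag{B.4}$$

Fix $\kappa$ and put $L=d+\kappa$. Let $Y_0\sim N(0,1/\kappa)$ and, given $Y_0$, let $Y=(Y_1,\dots,Y_d)$ have i.i.d. $N(Y_0,1)$ entries. Given $Y=x$, the variable $Y_0$ is $N(\sum_jx_j/L,\,1/L)$. For a function $f(v,x,\tau)$, write

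$$\langle f\rangle(x)=\int\mathbb E[f(Y_0,x,\tau)\mid Y=x]\,d\tau.$$

Set $P_n=\prod_{j=1}^d(1+h_n(\tau_n,x_j))$ and $T_n=\prod_{i>n}P_i$. Note that $T_n$ does not depend on $v$. The density of $\Pi_\kappa$ relative to the law of $Y$ is $R=\langle J^{1-d}T_0\rangle$.

Define a curve of angles by $\tau_n(v)=(\omega_n^2v,\ \omega_nv)$. In Steps 3 and 4 we find a continuous function $w:\mathbb R\to[1/2,3/2]$ such that

$$R=\Big\langle w(v)\prod_{j=1}^dG(\tau(v),x_j)\Big\rangle. \tag{B.5}$$

*Step 3: norms.* Consider absolutely convergent series

$$f=\sum\hat f(m,k,l)\exp\Big\{i\Big(mv+k\cdot x+\sum_nl_n\cdot\tau_n\Big)\Big\},$$

where $m\in\mathbb Z$, $k\in\mathbb Z^d$, and $l_n\in\mathbb Z^2$ is zero for all but finitely many $n$. For $\rho\ge0$, let

$$\|f\|_\rho=\sum|\hat f(m,k,l)|\exp\Big\{\rho(|m|+|k|_1)+\sum_nN_n^{-A}|l_n|_1\Big\}.$$

This norm is submultiplicative, nondecreasing in $\rho$, and at least the supremum norm. Taking real parts or averaging over $\tau_n$ does not increase it. Nor does the substitution $\tau_n=\tau_n(v)$ when $\rho=1/N_{n+1}$, because $\omega_n^2/N_{n+1}\le N_n^{-A}$.

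We have $\|h_n\|_{1/N_n}\le3e^2N_n^2a_n$, and the sum of these bounds tends to zero as $N_1\to\infty$. Put $Q_0=1$ and $Q_n(v,x)=\prod_{i\le n}P_i(\tau_i(v),x)$. Then, for all $n$,

$$\|P_n\|_{1/N_n}\le\tfrac32,\qquad\|Q_n-1\|_{1/N_{n+1}}\le\tfrac12,\qquad\|1/Q_n\|_{1/N_{n+1}}\le2. \tag{B.6}$$

Passing from $G$ to $J$ replaces $e^{iky}$ by $e^{-k^2/2}e^{ikv}$, so $\|J-1\|_{1/N_1}\le\|G-1\|_0$. Hence $w_0=J^{1-d}$ satisfies $\|w_0-1\|_{1/N_1}\le1/4$.

*Step 4: the iteration.* Let $\tau_{>n}=(\tau_i)_{i>n}$. Starting from $w_0$ and $\Delta_0=0$, we construct real functions $w_n(v,\tau_{>n})$ and $\Delta_n(v,x,\tau_{>n})$, with $\Delta_n$ symmetric in $x$, such that

$$R=\langle(w_nQ_n+\Delta_n)T_n\rangle, \tag{B.7}$$

$$\|w_n-1\|_{1/N_{n+1}}\le\tfrac12-2^{-n-2},\qquad\|\Delta_n\|_{1/N_{n+1}}\le e^{-N_n/3}\quad(n\ge1). \tag{B.8}$$

Identity (B.7) and the bound on $w_n$ hold for $n=0$. Suppose that stage $n-1$ is complete, and write $N=N_n$.

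*(a) Absorbing the previous error.* Let $f$ be the average of $\Delta_{n-1}P_n/Q_{n-1}$ over $\tau_n$. It is real and symmetric in $x$, and by (B.6), $\|f\|_{1/N}\le3\|\Delta_{n-1}\|_{1/N}$. Write

$$f=\sum_kf_k(v,\tau_{>n})e^{ik\cdot x}=f^{\rm low}+f^{\rm high},$$

where $f^{\rm low}$ collects the terms with $\max_j|k_j|\le K$. Both parts are real and symmetric. Since $K=N^2$,

$$\|f^{\rm high}\|_{1/(2N)}\le3e^{-N/2}. \tag{B.9}$$

For $\max_j|k_j|\le K$, put $u_k(\tau_n)=\exp\{-i\sum_j(m_{k_j}\alpha_n+k_j\beta_n)\}$. By (B.3),

$$\int u_kP_n\,d\tau_n=(a_n/2)^de^{-|k|_1/N}\sum_{k'}e^{ik'\cdot x},$$

where $k'$ runs over the distinct permutations of $k$. Therefore the function

$$q_n=\operatorname{Re}\sum_{-K\le k_1\le\dots\le k_d\le K}(2/a_n)^de^{|k|_1/N}f_k\,u_k,$$

which does not depend on $x$, satisfies $\int q_nP_n\,d\tau_n=f^{\rm low}$.

Since $\|u_k\|_{1/N}\le e^{2d}$, we have $\|q_n\|_{1/N}\le(2e^2/a_n)^d\|f\|_{1/N}$. Thus $q_1=0$, and for $n\ge2$,

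$$\|q_n\|_{1/N}\le3(2e^2)^dN_{n-1}^{16A^2d}\,e^{-N_{n-1}/3}\le2^{-n-2}. \tag{B.10}$$

Put $F=(w_{n-1}+q_n)Q_{n-1}P_n$, so that $\|F\|_{1/N}\le4$. Because $T_{n-1}=P_nT_n$, identity (B.7) at stage $n-1$ becomes

$$R=\langle FT_n\rangle+\langle f^{\rm high}Q_{n-1}T_n\rangle. \tag{B.11}$$

*(b) Replacing $\tau_n$ by the curve.* Let $\bar F$ be the average of $F$ over $\tau_n$, so that $\langle FT_n\rangle=\langle\bar FT_n\rangle$. Let $F^\circ$ and $w_n$ be obtained from $F$ and $w_{n-1}+q_n$ by substituting $\tau_n=\tau_n(v)$. Then $F^\circ=w_nQ_n$, and the bound on $w_n$ in (B.8) follows from (B.10).

Write each integer $\ell$ as $\ell=sL+\ell'$, where $s$ is $\ell/L$ rounded towards zero. Define an operator, linear over functions of $(x,\tau)$, by

$$\mathcal R\,e^{i\ell v}=\exp\Big\{-\frac{\ell^2-\ell'^2}{2L}\Big\}\,e^{is\sum_jx_j}\,e^{i\ell'v}.$$

It preserves reality and symmetry in $x$. We have $\mathbb E[e^{i\ell Y_0}\mid Y=x]=\exp\{i\ell\sum_jx_j/L-\ell^2/(2L)\}$, and $T_n$ does not depend on $v$. Hence $\langle gT_n\rangle=\langle(\mathcal Rg)T_n\rangle$ for every series $g$ as in Step 3. Since $|\ell'|<L$ and $|\ell'|+d|s|\le|\ell|$, for $\rho\le1$ we have

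$$\|\mathcal Re^{i\ell v}\|_\rho\le\exp\{L/2-\ell^2/(2L)+|\ell|\}\le e^{5L/2-|\ell|}.$$

The difference $F^\circ-\bar F$ comes from the terms of $F$ with $l_n=(l',l'')\ne0$. After substitution, such a term has $v$-frequency $\ell=m+l'\omega^2+l''\omega$. Either $l'\omega^2+l''\omega$ is a nonzero multiple of $\omega$, or $|l''|\ge\omega$. In both cases,

$$|\ell|+\frac{|m|}N+\frac{|l_n|_1}{N^A}\ \ge\ \frac{|l'\omega^2+l''\omega|}{N}+\frac{|l_n|_1}{N^A}\ \ge\ \frac{\omega}{N^A}=N.$$

Comparing the norms term by term gives

$$\|\mathcal R(F^\circ-\bar F)\|_{1/N_{n+1}}\le e^{5L/2-N}\|F\|_{1/N}\le4e^{5L/2-N}. \tag{B.12}$$

Now set $\Delta_n=f^{\rm high}Q_{n-1}-\mathcal R(F^\circ-\bar F)$. Then (B.11) gives (B.7). By (B.6), (B.9) and (B.12),

$$\|\Delta_n\|_{1/N_{n+1}}\le\tfrac92e^{-N/2}+4e^{5L/2-N}\le e^{-N/3}.$$

This completes the induction.

*(c) The limit.* The series $w_*=w_0+\sum_nq_n$ converges uniformly, so $w_*$ is continuous in $(v,\tau)$ for the product topology. Its values lie in $[1/2,3/2]$. The function $w_n$ is the $n$th partial sum with $\tau_1,\dots,\tau_n$ placed on the curve. Hence $w_n\to w(v):=w_*(v,\tau(v))$ pointwise and boundedly. Also $\Delta_n\to0$, $T_n\to1$ and $Q_n\to\prod_jG(\tau(v),x_j)$ uniformly. Letting $n\to\infty$ in (B.7) proves (B.5).

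*Step 5: the links.* Put $f_v(y)=\phi(y-v)G(\tau(v),y)/J(v,\tau(v))$. By (B.5), $\Pi_\kappa$ has density

$$\int\phi_\kappa(v)\,w(v)\,J(v,\tau(v))^d\prod_{j=1}^df_v(x_j)\,dv.$$

This is a one-factor model whose latent variable has a positive continuous density. Let $C_\kappa$ be the copula of one coordinate and the latent variable. Its density is positive and continuous.

The first derivatives and the mixed derivative of $(v,y)\mapsto h_n(\tau_n(v),y)$ are bounded by

$$3N_n^2a_n\cdot2N_n^{3A+2}\cdot N_n^2=6N_n^{6-A}.$$

These bounds have a small sum, so

$$\partial_v\partial_y\log\{\phi(y-v)G(\tau(v),y)\}\ge\tfrac12.$$

The density of $C_\kappa$ is therefore TP2.

Take $C=C_1$ and $C'=C_2$. Their residual vectors are the standardised versions of $\Pi_1$ and $\Pi_2$, whose marginal variances are $2$ and $3/2$. By (B.4),

$$\epsilon\overset{d}{=}\tfrac12W\mathbf 1+\tfrac{\sqrt3}2\,\epsilon'. \tag{B.13}$$

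Multiplying by $\Gamma^{1/2}$ and adding $\Lambda Z$ proves (i).

For (ii), repeat the construction with $\kappa=1$, changing only the first part of the curve to $(\omega_1^2v,\ \omega_1v+\pi)$. This changes some Fourier coefficients by a sign at the first substitution and affects none of the estimates. We obtain conditional densities $f''_v$ and a TP2 link $C''$ with the same $d$-dimensional law $\Pi_1$.

Suppose that $f_v=f''_{v'}$. The multipliers are bounded away from zero and infinity, so $v=v'$. Then $1+h_1(\tau_1(v),y)$ is proportional to its translate by $\pi$, and integrating over a period shows that the two are equal. Its coefficient of $e^{iy}$ must therefore vanish, which means that

$$\exp\{i(m_{1,1}+m_{1,-1})\omega_1^2v\}=-1.$$

This holds for only countably many $v$. The latent variables have densities, so $C$ and $C''$ are not equivalent.

Finally, if $\Pi_1$ were Gaussian, Lemma B.1(i) would make $C$ and $C''$ equivalent to the same Gaussian link. So $\Pi_1$ is not Gaussian, and by (B.13) neither is $\Pi_2$. None of the three links is therefore Gaussian. □

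## References

[1] Anderson, T. W., & Rubin, H. (1956). Statistical inference in factor analysis. *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, 5, 111–150.

[2] Bekker, P. A., & ten Berge, J. M. F. (1997). Generic global identification in factor analysis. *Linear Algebra and its Applications*, 264, 255–263.

[3] Cramér, H. (1936). Über eine Eigenschaft der normalen Verteilungsfunktion. *Mathematische Zeitschrift*, 41, 405–414.

[4] Cui, C., & Xu, G. (2026). Identifiability of latent variable models with flexible latent distributions. arXiv:2611.23052.

[5] Douglas, J. A. (2001). Asymptotic identifiability of nonparametric item response models. *Psychometrika*, 66, 531–540.

[6] Fan, X., & Joe, H. (2022). High-dimensional factor copula models with estimation of latent variables. arXiv:2205.14487.

[7] Forré, P. (2026). Foundations of independent component analysis. arXiv:2608.13229.

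[8] Hu, Y., & Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica*, 76, 195–216.

[9] Kagan, A. M., Linnik, Y. V., & Rao, C. R. (1973). *Characterization problems in mathematical statistics*. New York: Wiley.

[10] Krupskii, P., & Joe, H. (2013). Factor copula models for multivariate data. *Journal of Multivariate Analysis*, 120, 85–101.

[11] Nash, J. (1954). $C^1$ isometric imbeddings. *Annals of Mathematics*, 60, 383–396.

[12] Newman, M. (2026). On rigidity of infinite exchangeable sequences. arXiv:2610.18992.

[13] Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica*, 18, 375–389.

[14] Schennach, S. M., & Hu, Y. (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. *Journal of the American Statistical Association*, 108, 177–186.

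[15] Vandermeulen, R. A., & Scott, C. D. (2019). An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 47, 2704–2733.

[16] Verhoijsen, A., & Krupskiy, P. (2022). Fast inference methods for high-dimensional factor copulas. *Dependence Modeling*, 10. doi:10.1515/demo-2022-0117.

[17] Zheng, Y., & Zhou, Q. (2026). Gaussian rigidity for infinite exchangeable sequences. arXiv:2606.25976.
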